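# Time-invariant regressors in a quantile-based nonadditive fixed effects model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed effects methods ordinarily cannot measure the effect of an endogenous regressor that never changes over time. I study this problem when all coefficients are functions of one unobserved rank, with nonzero derivative almost everywhere. Suppose at least two individual parameters, such as a level and a trend, are linear in time-invariant regressors that have a density given the rank. Selection is otherwise unrestricted, and there are no instruments or exclusion restrictions. I show that the distribution of these regressors and parameters identifies the heterogeneous causal effects if and only if the coefficients put no mass on sets of two explicit types. One type includes the additive fixed effects model. The other corresponds to doubly ruled quadric surfaces. With continuous monotone responses and conditionally independent errors, two periods suffice. For long panels, under overlap, smoothness, monotonicity, and a rank condition, I estimate the coefficient function at the root-$n$ rate with a Gaussian limit, even if the treatment takes only three values.

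## 1 Introduction

In the structural quantile model $Y_i=X_i'\beta(U_i)$, a single unobserved rank $U_i\sim\mathrm{Unif}(0,1)$ determines all of an individual's coefficients. If people choose $X_i$ knowing $U_i$, then quantile regression does not recover $\beta(\cdot)$. Chernozhukov and Hansen (2005) solve this problem with instruments. Liu (2024) solves it with a long panel, by estimating each individual's coefficients from that individual's time series and then sorting them. The second approach leaves selection unrestricted, but every regressor must vary over time within every individual.

This requirement excludes a leading application, in which the rank is ability and the regressor is completed schooling. The difficulty is familiar from all fixed effects (FE) methods: removing the fixed effect also removes the regressor. The usual remedy is again an instrument (Hausman and Taylor, 1981).

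I show that the nonadditive model contains its own remedy. Consider
$$
Y_{it}=Z_{it}'B(U_i)X_i+V_{it},\qquad X_i=(1,W_i')'. \tag{1}
$$
Here $Z_{it}$ contains $J$ regressors such as a constant and experience, or period dummies. The vector $W_i$ is time-invariant and endogenous. It may affect every coefficient on $Z_{it}$, and every such effect may vary with the rank. Even an infinitely long time series reveals only the individual parameter
$$
\theta_i=B(U_i)X_i\in\mathbb R^J. \tag{2}
$$

The idea is geometric. Let $W$ be scalar and $J=2$. People of rank $u$ lie on the line $\{(w,B(u)(1,w)'):w\in\mathbb R\}$ in $\mathbb R^3$, whose slope is their causal effect. The population therefore lies on a ruled surface. Selection determines how people are spread over this surface, but it does not move the surface. A second causal explanation of the data would rule the same surface by a second family of lines, and very few surfaces allow that.

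There are three main contributions.

First, I give a necessary and sufficient condition for identification from the distribution of $(W,\theta)$. Suppose $W$ has a density given $U$, and $B(\cdot)$ has a nonzero derivative almost everywhere. Identification fails exactly when a positive fraction of the population has coefficients in a *flat* or a *regulus*, two explicit types of set. Otherwise the true structure is unique among all linear random coefficient structures, with heterogeneity of any dimension, in which $W$ has a density given the coefficients. The additive FE model lies in a flat, so the textbook impossibility is one of the exceptional cases.

Second, I relax linearity and the long panel. For a scalar continuous treatment, responses may be polynomials of unknown degree, provided the treatment and two individual parameters satisfy no polynomial equation on any subpopulation. If responses are continuous and monotone in the rank, and the errors are conditionally independent of the rank and of each other, then two periods suffice.

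Third, I construct a long-panel estimator. Under overlap, smoothness, monotonicity, and a rank condition, it recovers every individual's causal effect, although nobody is observed at two treatment values. If the first-stage errors are uniformly $o_p(n^{-1/2})$, it has the Gaussian limit that Liu (2024) obtains for time-varying regressors. This result allows a treatment with only three values. For such a discrete treatment in a location-scale model with serially uncorrelated errors, I also estimate average effects at the root-$n$ rate from three periods.

**Literature.** Correlated random coefficient panel models learn about endogenous regressors from their variation within individuals (Chamberlain, 1992; Arellano and Bonhomme, 2012; Graham and Powell, 2012; Botosaru and Powell, 2026a). So do nonseparable models based on time homogeneity (Chernozhukov et al., 2026). These papers allow richer heterogeneity than I do. Botosaru and Powell (2026b) allow designs without within variation, but restrict how coefficient moments depend on the regressors. In quantile models, Chetverikov, Larsen, and Palmer (2016) and Melly and Pons (2025) handle endogenous group-level regressors with instruments. Ahn, Lee, and Schmidt (2001) separate a time-invariant regressor from the fixed effect by holding its coefficient constant while the loading on the fixed effect changes.

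Other methods use several measurements of a confounder. Factor and proxy methods typically designate measurements that the treatment does not affect (Carneiro, Hansen, and Heckman, 2003; Miao, Geng, and Tchetgen Tchetgen, 2018). Zhou et al. (2022) are closest in aim, since they also treat the outcomes symmetrically. They use at least three conditionally independent outcomes, and their linear model requires some effects to be zero. With one confounder, that linear model lies in a flat. Lewbel (2012) replaces instruments with heteroskedasticity in the treatment equation, whereas I have no treatment equation. To my knowledge, the characterization below is new.

Three ingredients come from elsewhere. That planes and quadrics are the only doubly ruled surfaces is classical (Hilbert and Cohn-Vossen, 1952). I prove a measure-theoretic version for any number of regressors and outcomes. The polynomial extension uses the interpolation method of incidence geometry, as in Guth and Zahl (2018). The removal of errors in short panels follows Gassiat, Le Corff, and Lehéricy (2022).

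**Paper structure and notation.** Section 2 studies identification, Section 3 studies estimation, and Section 4 closes. Proofs are in the appendices. A prime denotes transposition, $\dot B$ is the derivative of $B$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The $l$th smallest sample rank is $U_{n:l}$, and $\rightsquigarrow$ is weak convergence. I drop the subscript $i$ in population statements.

## 2 Model and Identification

In (1), $W\in\mathbb R^k$ with $k\ge1$, and $U\sim\mathrm{Unif}(0,1)$. The unknown function $B(\cdot)$ takes values in the $J\times K$ matrices, where $K=k+1$. The last $k$ columns of $B(\tau)$ are the effects of $W$ on $\theta$ for a person of rank $\tau$.

### 2.1 Model interpretation

Model (1) is the model of Liu (2024) with regressor vector $X_i\otimes Z_{it}$. That vector is perfectly collinear within every individual, so Liu's identification assumption fails. The assumption can still hold for $Z_{it}$ alone. If each individual's time series has $\mathrm E(Z_tV_t)=0$ and nonsingular $\mathrm E(Z_tZ_t')$, then $\theta_i$ is that individual's linear projection coefficient. A long panel then reveals the distribution of $(W,\theta)$, which I take as given until Section 2.5.

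When $Z_{it}$ consists of period dummies, each period has its own coefficient function. The vector $W$ may then also include the whole history of time-varying regressors, with no time homogeneity and no exclusion of leads or lags.

Two restrictions carry the identifying power. The first is that all permanent heterogeneity, including the intercept, is a function of one rank. The second is the functional form in $W$. If $\theta=m(W,U)$ with unrestricted $m$, then ranks could be relabeled separately at each treatment value without changing the data.

### 2.2 Formal assumptions and results

**Assumption 1 (Coefficient function).** $B(\cdot)$ is Borel measurable and has a nonzero derivative at almost every $u\in(0,1)$.

**Assumption 2 (Variation within rank).** The distribution of $W$ given $U$ has a Lebesgue density.

Assumption 2 says that people of equal rank do not all choose the same treatment. The conditional density and its support may depend on the rank in any way. In particular, common support is not required.

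A *rival* is a pair $(\tilde W,\tilde B)$, where $\tilde B$ is a random $J\times K$ matrix, such that

- $\tilde W$ has a density given $\tilde B$, and
- $(\tilde W,\tilde B\tilde X)$ has the same distribution as $(W,\theta)$, where $\tilde X=(1,\tilde W')'$.

A rival need not have a scalar rank, and need not be smooth or monotone. Some requirement like the first is unavoidable, because $\tilde B=(\theta,0)$ reproduces any data. The coefficients are *identified* if every rival has the same distribution as $(W,B(U))$.

Two types of sets of matrices obstruct identification. A *flat* is a set
$$
\{A+fb':b\in\mathbb R^K\}, \tag{3}
$$
where $A$ is a fixed matrix and $f\in\mathbb R^J$ is a fixed nonzero vector. A *regulus* is a set
$$
\left\{A+\frac{F\xi\xi'G}{\xi'Q\xi}:\ \xi\in\mathbb R^2,\ \xi'Q\xi\ne0\right\}, \tag{4}
$$
where $F$ is $J\times2$ and $G$ is $2\times K$, both of rank two, and $Q$ is a nonzero symmetric $2\times2$ matrix. Only the direction of $\xi$ matters, so a regulus is a curve.

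**Theorem 1 (Identification).** *Under Assumptions 1 and 2, the coefficients are identified if and only if*
$$
\mathrm P(B(U)\in\mathcal S)=0\quad\text{for every flat and every regulus }\mathcal S. \tag{5}
$$
*In that case, $B(U)$ is almost surely a function of $(W,\theta)$.*

Condition (5) does not involve the selection mechanism. When it holds, the average effects, the distribution of effects, and the pattern of selection on effects are all identified.

To label the coefficients by rank, add the conditions of Liu (2024): $B(\cdot)$ is continuous, and $z^{*\prime}B(u)x^*$ is strictly increasing in $u$ at one known pair $(z^*,x^*)$. Then $U$ is the population rank of $z^{*\prime}B(U)x^*$, so the distribution of $B(U)$ determines $B(\tau)$ at every $\tau$.

There are also sufficient conditions stated directly in terms of $(W,\theta)$.

**Corollary 2 (Observable conditions).** *Under Assumptions 1 and 2, the coefficients are identified in either of the following cases.*

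1. *$J\ge3$, and $(W,\theta)$ gives probability zero to every affine hyperplane.*
2. *$J=2$, and $(W,\theta)$ gives probability zero to the zero set of every nonzero polynomial of degree at most two.*

With three individual parameters, it is thus enough that $(1,W,\theta)$ is not perfectly collinear on any subpopulation.

### 2.3 Interpretation of the exceptions

The following examples maintain Assumptions 1 and 2. Note that two members of a flat differ by a matrix of rank at most one, while two distinct members of a regulus differ by a matrix of rank two.

*Constant effects.* Let $\theta=a(U)+\Lambda W$. Any two values of $B(\cdot)$ differ by a matrix of rank at most one, so a regulus contains at most one of them. Condition (5) therefore says that $a(U)$ gives probability zero to every straight line. In the additive FE model, only the intercept varies, so $a(U)$ lies on a line and the condition fails. For $a(u)=(u,u^2)'$, the intercept and slope in the simulations of Liu (2024), it holds.

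*Location-scale effects.* Let $B(u)=A+g(u)H$. If $H$ has rank one, then $B(U)$ lies in a flat. If $H$ has rank at least two, this line of matrices meets a flat at most once. It meets a regulus at most twice, because membership forces a $2\times2$ minor that is quadratic in $g$ to vanish. Hence the coefficients are identified exactly when $\operatorname{rank}H\ge2$. In words, the treatment must rescale the influence of ability differently for two of the outcomes.

*A regulus.* Let $W\in[0,1]$, $R=2+U$, and $S=R+2W$. Then
$$
(R+W,\ R^2+2RW)=(S-W,\ S^2-2SW). \tag{6}
$$
Each side is linear in $W$, and is smooth and strictly increasing in its own scalar unobservable. Both treatment effects are positive on the left and negative on the right. Smoothness and monotonicity therefore do not remove the second exception.

### 2.4 Polynomial responses

Now let $W$ be scalar and $X=(1,W,\ldots,W^p)'$, with $p\ge1$. Define rivals as before, using this regressor vector. Let $\theta^{(1)},\theta^{(2)}$ be two coordinates of $\theta$.

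**Theorem 3 (Polynomial responses).** *Let Assumptions 1 and 2 hold. If no nonzero polynomial of degree at most $6p^2$ vanishes at $(W,\theta^{(1)},\theta^{(2)})$ with positive probability, then the coefficients are identified.*

Leading coefficients may be zero. Thus, if no nonzero polynomial of any degree vanishes with positive probability, the true structure is unique among rivals of every degree, and $p$ need not be known.

For example, let $\theta=(m_1(W,U),\,m_2(W,U)+e^U)'$, where $m_1,m_2$ are polynomials and $m_1$ depends on $u$. A polynomial relation on a subpopulation would hold identically by analyticity. This is impossible, because $e^u$ is transcendental and the range of $(w,m_1)$ has nonempty interior.

### 2.5 Short panels

**Assumption 3 (Short panel).** (i) $Z_{it}$ is the vector of period dummies, so $J=T\ge2$ and $Y=B(U)X+V$. (ii) $B(\cdot)$ is continuous on $[0,1]$, and each coordinate of $B(u)x$ is strictly increasing in $u$ for every $x$ in the support of $X$. (iii) Given $X$, the variables $U,V_1,\ldots,V_T$ are mutually independent and the errors have mean zero.

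The error distributions are unknown and may vary arbitrarily with $X$ and $t$.

**Theorem 4 (Identification with two or more periods).** *Two structures that satisfy Assumption 3 and generate the same distribution of $(X,Y)$ generate the same distribution of $(X,\theta)$. Suppose both also satisfy Assumptions 1 and 2, and one satisfies (5), or the condition of Theorem 3 in the polynomial case. Then they have the same $B(\cdot)$ and the same distribution of $(W,U)$.*

The first statement is essentially a special case of Gassiat, Le Corff, and Lehéricy (2022). I include its short proof for completeness.

## 3 Estimation

Sections 3.1–3.3 concern long panels. There, $X\in\mathbb R^K$ may be any regressor vector with compact support $\mathcal X$, including discrete variables and transformations. Assumption 2 is no longer imposed. Fix a unit vector $z^*\in\mathbb R^J$ and a point $x^*\in\mathcal X$.

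### 3.1 Estimator

Partition $\mathcal X$ into finitely many cells, each with diameter at most $h_n$ and probability at least $\pi_n>0$. If $\mathcal X$ is finite, use its points as the cells. Call a continuous matrix-valued function $\Gamma$ on $[0,1]$ *admissible* if $z^{*\prime}\Gamma(v)X_i$ is nondecreasing in $v$ for each $i$.

**Step 1:** Compute $\hat\theta_i$ by regressing $Y_{it}$ on $Z_{it}$ for each individual.

**Step 2:** Choose an admissible $\hat\Gamma$ that comes within $1/n$ of the infimum over admissible $\Gamma$ of
$$
L_n(\Gamma)=\max\left\{\max_i\min_v\|\hat\theta_i-\Gamma(v)X_i\|,\ \ \max_v\max_{\text{cells}}\ \min_{i\in\text{cell}}\|\hat\theta_i-\Gamma(v)X_i\|\right\}.
$$

**Step 3:** Let $\hat v_i$ minimize $\|\hat\theta_i-\hat\Gamma(v)X_i\|$, and set $\hat B_i=\hat\Gamma(\hat v_i)$.

**Step 4:** Let $\hat\sigma(l)$ be the individual with the $l$th smallest $z^{*\prime}\hat B_ix^*$, and set $\hat B(\tau)=\hat B_{\hat\sigma(\lceil n\tau\rceil)}$.

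The first term of $L_n$ requires every person to lie near some fitted response function. The second requires every fitted response function to pass near some person in every cell. Steps 1 and 4 are those of Liu (2024).

### 3.2 Uniform consistency

**Assumption 4 (Sampling and overlap).** The pairs $(X_i,U_i)$ are iid. The density of $U$ given $X$ is at least $c_0>0$ on $[0,1]$.

**Assumption 5 (Smoothness and monotonicity).** $B(\cdot)$ is continuously differentiable on $[0,1]$, and $z^{*\prime}\dot B(u)x>0$ on $[0,1]\times\mathcal X$.

**Assumption 6 (Rank condition).** For every $u\in[0,1]$, any matrix $D$ such that $Dx\in\operatorname{span}\{\dot B(u)x\}$ for all $x\in\mathcal X$ is a scalar multiple of $\dot B(u)$.

Assumption 6 says that a small relabeling of ranks preserves linearity only if it is the same at every $x$. It has a simple form in the leading cases.

**Proposition 5.** *Let Assumption 5 hold with $X=(1,W')'$. Suppose $W$ is scalar with at least three support points, or its support has nonempty interior. Then Assumption 6 holds if and only if $\operatorname{rank}\dot B(u)\ge2$ for all $u$.*

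Assumption 6 fails for a single binary treatment, where linearity is no restriction. It also excludes constant effects, even when Theorem 1 identifies them. On the other hand, a regulus is allowed here, because overlap selects one ruling. If the left side of (6) satisfies Assumption 4, then the right side does not.

Define
$$
e_n=\max_i\|\hat\theta_i-B(U_i)X_i\|,\qquad
\gamma_n=\max_{\text{cells}}\ \max_{u\in[0,1]}\ \min_{i\in\text{cell}}|U_i-u|,\qquad
\delta_n=e_n+\gamma_n+1/n.
$$

**Theorem 6 (Uniform consistency).** *Under Assumptions 5 and 6, there are positive constants $h_0,\delta_0,C$, depending only on $B(\cdot)$, $\mathcal X$, and $z^*$, such that every sample with $h_n\le h_0$ and $\delta_n\le\delta_0$ satisfies*
$$
\max_i\|\hat B_i-B(U_i)\|\le C\delta_n,\qquad
\sup_{0<\tau<1}\|\hat B(\tau)-B(U_{n:\lceil n\tau\rceil})\|\le C\delta_n. \tag{7}
$$
*If Assumption 4 also holds and $n\pi_n/\log n\to\infty$, then $\gamma_n=O_p(\log n/(n\pi_n))$. If, in addition, $h_n\le h_0$ eventually and $e_n=o_p(1)$, then $\sup_\tau\|\hat B(\tau)-B(\tau)\|=o_p(1)$.*

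With finite $\mathcal X$, individual causal effects are recovered at the rate $e_n+(\log n)/n$. For general $\mathcal X$, the conditions on the cells can be met by letting $h_n\to0$ slowly enough.

Because (7) is deterministic, it also covers misspecification. Uniformly small departures from linearity or from scalar heterogeneity can be counted in $e_n$, and they cause a proportionally small error.

**Corollary 7 (Identification with discrete regressors).** *Two structures that satisfy Assumptions 4–6 with the same $z^*$, and generate the same distribution of $(X,\theta)$, have the same $B(\cdot)$. If both satisfy Assumption 3, it is enough that they generate the same distribution of $(X,Y)$.*

Under these assumptions, two periods and three treatment values suffice.

### 3.3 Asymptotic normality

**Theorem 8 (Uniform asymptotic normality).** *Let Assumptions 4–6 hold. Suppose $h_n\le h_0$ eventually, $\sqrt n\,\pi_n/\log n\to\infty$, and $e_n=o_p(n^{-1/2})$. Then*
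$$
\sqrt n\,\big(\hat B(\cdot)-B(\cdot)\big)\rightsquigarrow\dot B(\cdot)\,\mathbb G(\cdot)\quad\text{in }\ell^\infty(0,1)^{J\times K},
$$
*where $\mathbb G$ is a scalar standard Brownian bridge. Moreover,*
$$
\sqrt n\operatorname{vec}\Big(\frac1n\sum_{i=1}^n\hat B_i-\mathrm EB(U)\Big)\rightsquigarrow N\big(0,\operatorname{Var}(\operatorname{vec}B(U))\big),
$$
*and the sample variance of $\operatorname{vec}\hat B_i$ is consistent for this variance.*

These are the limits one would obtain by sorting or averaging the true individual coefficients. The first-stage bound and rate relation used by Liu (2024) imply the condition on $e_n$. If $\sqrt T(\hat\theta_i-\theta_i)$ is uniformly sub-Gaussian, a union bound gives $e_n=O_p(\sqrt{\log n/T})$. Then $\log n=o(T)$ suffices for consistency, and $n\log n=o(T)$ suffices for normality.

### 3.4 A closed form with three periods

In the location-scale model, average effects can be estimated by least squares with $T=3$. Let
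$$
Y=(A+g(U)H)X+V\in\mathbb R^3,\qquad \mathrm Eg(U)=0,
$$
so that $A=\mathrm EB(U)$. Let $\hat\sigma_{st}(x)$ be the sample covariance of $Y_s$ and $Y_t$ among individuals with $X_i=x$. Let $\hat M(x)$ project onto the orthogonal complement of $(\hat\sigma_{12}\hat\sigma_{13},\ \hat\sigma_{12}\hat\sigma_{23},\ \hat\sigma_{13}\hat\sigma_{23})'$, evaluated at $x$. With bars denoting sample means, define
$$
\hat A=\arg\min_{A^\circ}\ \frac1n\sum_{i=1}^n\|\hat M(X_i)(Y_i-A^\circ X_i)\|^2+\|\bar Y-A^\circ\bar X\|^2. \tag{8}
$$

**Proposition 9.** *Let the data be iid, with $X=(1,W)'$ and $\mathrm E\|Y\|^4<\infty$. Suppose that:*

1. *$W$ has finite support with at least three points;*
2. *$H$ has rank two, $HX$ has positive entries, and $\operatorname{Var}(g(U)\mid X)>0$;*
3. *$\mathrm E(V\mid X,U)=0$, and $\mathrm E(V_sV_t\mid X)=0$ for $s\ne t$.*

*Then $\sqrt n\operatorname{vec}(\hat A-A)$ converges to a mean-zero normal distribution.*

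Here the errors may be heteroskedastic in both the treatment and the rank.

## 4 Conclusion

A scalar nonadditive fixed effect can make within variation unnecessary. For linear responses and continuously distributed regressors, Theorem 1 describes exactly when it does, and the additive model is one of the exceptions. With overlap, smoothness, monotonicity, and a rank condition, a sufficiently long panel gives the same limit for time-invariant regressors as for time-varying ones.

The results rely on scalar heterogeneity and on a restricted functional form in the treatment. Theorem 6 controls small violations of these restrictions, but not large ones. Outside the location-scale model, the short-panel results concern identification only. Step 2 of the general estimator is a nonconvex problem, and I have not studied its computation or its performance in simulations.

## Appendix A Main Proofs

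Write $x(w)=(1,w')'$ in the linear case and $x(w)=(1,w,\ldots,w^p)'$ in the polynomial case. Given a rival, place it on the same probability space as the true structure: draw $(W,\theta)$, and then draw $U$ and $\tilde B$ independently from their conditional distributions. Then
$$
(B(U)-\tilde B)\,x(W)=0\quad\text{almost surely}. \tag{A.1}
$$
Let $\mathcal E=\{B(U)\ne\tilde B\}$. Let $\lambda$ be Lebesgue measure on $(0,1)$, and let $\nu$ be the distribution of $\tilde B$.

The first lemma says that a false response function must cross the true response functions of a set of ranks of positive measure.

**Lemma A.1.** *Under Assumptions 1 and 2, the measure $\mathrm P((U,\tilde B)\in\cdot\,,\ \mathcal E)$ has a density $\psi$ with respect to $\lambda\otimes\nu$. In the linear case, $B(U)-\tilde B$ has rank one almost surely on $\mathcal E$.*

*Proof.* The sets
$$
\{u:\|B(v)-B(u)\|\le m|v-u|\text{ whenever }|v-u|<1/m\},\qquad m=1,2,\ldots,
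$$
are closed in $(0,1)$ and cover the points of differentiability. Intersecting them with short compact intervals gives countably many compact sets that cover almost all of $(0,1)$ and on each of which $B$ is Lipschitz. Fix one such set $\mathcal U$ and a matrix $A$, and put $D(u)=B(u)-A$. I claim that, for every null set $\mathcal N\subset\mathcal U$,
$$
\{w:D(u)x(w)=0\text{ for some }u\in\mathcal N\text{ with }D(u)\ne0\}\quad\text{is null}. \tag{A.2}
$$

In the linear case, $D(u)x(w)=0$ makes the first column of $D(u)$ a combination of the others. If $D(u)$ has rank at least $r$, its last $k$ columns therefore contain an invertible $r\times r$ submatrix. Cramer's rule expresses $r$ coordinates of $w$ as a locally Lipschitz function of $u$ and the other $k-r$ coordinates.

With $r=1$, the set in (A.2) is covered by countably many Lipschitz images of subsets of the null set $\mathcal N\times\mathbb R^{k-1}$. This proves (A.2). With $r=2$, the $w$ that solve $D(u)x(w)=0$ for some $u\in\mathcal U$ with $\operatorname{rank}D(u)\ge2$ are covered by countably many Lipschitz images of subsets of $\mathbb R^{k-1}$. They also form a null set, which is empty if $k=1$.

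In the polynomial case, $w$ is a root of a nonzero polynomial whose coefficients are a row of $D(u)$. It is thus a simple root of that polynomial or of one of its derivatives. Simple roots are locally smooth functions of the coefficients. The set in (A.2) is therefore covered by countably many Lipschitz images of subsets of $\mathcal N$, and is null.

Now condition on $\tilde B=A$. For $\nu$-almost every $A$, the conditional distribution of $W$ has a density. By (A.1) and (A.2), $\mathrm P(U\in\mathcal N,\mathcal E\mid\tilde B=A)=0$ for every null $\mathcal N$. Fubini's theorem gives the first assertion. The argument with $r=2$ gives the second. ∎

### Proof of Theorem 1

**Sufficiency.** Suppose $\mathrm P(\mathcal E)>0$ for some rival. I show that (5) fails.

The set $\mathcal R=\{(u,A):\psi(u,A)>0\}$ has positive $\lambda\otimes\nu$ measure. After removing a null set, $B(u)-A$ has rank one everywhere on $\mathcal R$. Let $\ell(u,A)$ be its row space. By (A.1), $x(W)$ is orthogonal to $\ell(U,\tilde B)$ on $\mathcal E$. For a fixed one-dimensional subspace $\ell$, the set $\{w:x(w)\perp\ell\}$ is null. Since $W$ has a density given $U$, and also given $\tilde B$, two facts follow.

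(a) For almost every $u$, each level set of $\ell(u,\cdot)$ in $\mathcal R_u=\{A:(u,A)\in\mathcal R\}$ is $\nu$-null.

(b) For $\nu$-almost every $A$, each level set of $\ell(\cdot,A)$ in $\{u:(u,A)\in\mathcal R\}$ is $\lambda$-null.

We have $\int\nu(\mathcal R_u)^3\,du>0$. By (a) and Fubini's theorem, there are matrices $A_1,A_2,A_3$, with $A_1$ satisfying (b), and a set $I$ with $\lambda(I)>0$, with the following property. For all $u\in I$ and $j=1,2,3$, we have $(u,A_j)\in\mathcal R$ and
$$
B(u)-A_j=f_j(u)\,l_j(u)', \tag{A.3}
$$
where the $f_j(u)$ are nonzero and the $l_j(u)$ are pairwise linearly independent.

For $j\ne m$, (A.3) gives $A_m-A_j=f_jl_j'-f_ml_m'$. The column space of this fixed matrix is therefore $\operatorname{span}\{f_j(u),f_m(u)\}$ for every $u\in I$. If the direction of some $f_j(u)$ is constant on $I$, then $B(I)$ lies in a flat and we are done. Assume otherwise. Then every difference $A_m-A_j$ has rank two, and its row space is $\operatorname{span}\{l_j(u),l_m(u)\}$.

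The column spaces of $A_2-A_1$ and $A_3-A_1$ both contain every $f_1(u)$, and these vectors take at least two directions. The two column spaces are therefore equal. The row spaces are equal too, because $l_1(u)$ takes at least two directions by (b). Hence we can write
$$
A_2-A_1=FG,\qquad A_3-A_1=FMG,\qquad B(u)-A_1=F\xi\eta'G.
$$
Here $F$ and $G$ have rank two, the $2\times2$ matrices $M$ and $M-I_2$ are invertible, and the nonzero vectors $\xi,\eta\in\mathbb R^2$ depend on $u$.

Since $B(u)-A_2$ and $B(u)-A_3$ have rank one, both $I_2-\xi\eta'$ and $M-\xi\eta'$ are singular. That is,
$$
\eta'\xi=1,\qquad \eta'M^{-1}\xi=1.
$$
So $\eta$ is orthogonal to the nonzero vector $(M^{-1}-I_2)\xi$. Let $\Omega$ be rotation of the plane by a right angle, and let $N=\Omega(M^{-1}-I_2)$, which is invertible. Then $\eta$ is a multiple of $N\xi$, and $\eta'\xi=1$ gives $\xi'N\xi\ne0$ and $\eta=N\xi/(\xi'N\xi)$. Thus
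$$
B(u)=A_1+\frac{F\xi\xi'(N'G)}{\xi'Q\xi},\qquad Q=\frac{N+N'}2\ne0,
$$
and $B(I)$ lies in a regulus.

Consequently, (5) implies $\tilde B=B(U)$ almost surely for every rival. Taking the rival to be a copy of the true structure shows that two conditionally independent draws of $B(U)$ given $(W,\theta)$ agree almost surely. So $B(U)$ is a function of $(W,\theta)$.

**Necessity.** Suppose $I=\{u:B(u)\in\mathcal S\}$ has positive measure. I construct a rival with $\tilde W=W$, with $\tilde B=B(U)$ when $U\notin I$, and with $\tilde B=\Phi(S)$ when $U\in I$. Here $S$ is a scalar such that $\Phi(S)X=\theta$ and $(W,S)$ has a joint density on $\{U\in I\}$. Then $W$ has a density given $\tilde B$ on each of the two events, and hence overall.

I use a standard consequence of the area formula on Lipschitz pieces: if a real function has a nonzero derivative almost everywhere on $I$, then the preimage in $I$ of a null set is null. In particular, $B(U)$ has no atoms.

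Suppose first that $\mathcal S$ is the flat (3). Put $b(u)=(B(u)-A)'f/\|f\|^2$. On $I$ we have $B=A+fb'$, so $\dot B=f\dot b'$ and $\dot b\ne0$ almost everywhere on $I$. Therefore $\dot b(u)'x(w)\ne0$ for almost every $(w,u)$ with $u\in I$. For any $\alpha\in\mathbb R^k$, take
$$
S=b(U)'X-\alpha'W,\qquad \Phi(s)=A+f\,(s,\alpha').
$$
Then $(W,S)$ has a density on $\{U\in I\}$, and $\Phi(S)X=\theta$ there. This rival gives positive probability to the line $\Phi(\mathbb R)$. These lines are disjoint for distinct $\alpha$, so $B(U)$ gives probability zero to all but countably many of them. Identification fails.

Suppose next that $\mathcal S$ is the regulus (4). Outside a null subset of $I$, write $\xi=(1,r(u))'$. The scalar $r(u)$ is a ratio of two entries of $F^+(B(u)-A)G^+$, where $+$ denotes the Moore–Penrose inverse. It is thus differentiable almost everywhere on $I$. Its derivative is nonzero almost everywhere there, because $B(u)$ is a smooth function of $r(u)$ on $I$. Hence $(W,r(U))$ has a density on $\{U\in I\}$.

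Let $y=GX$, and take
$$
S=\frac{y'\Omega Q\xi}{y'\xi},\qquad \Phi(s)=A+F(Q+s\Omega)^{-1}G.
$$
For fixed $w$, the variable $S$ is a fractional linear function of $r$. It is nonconstant whenever $y'\Omega Q\Omega'y\ne0$. This holds for almost every $w$, because $Q\ne0$ and $G$ has rank two. So $(W,S)$ has a density on $\{U\in I\}$, and $\det(Q+S\Omega)=\det Q+S^2\ne0$ almost surely there.

Since $\Omega^2=-I_2$, the definition of $S$ gives $y'\Omega(Q+S\Omega)\xi=0$. Hence $y=\kappa(Q+S\Omega)\xi$ for a scalar $\kappa$, and premultiplying by $\xi'$ gives $\kappa=\xi'y/(\xi'Q\xi)$. It follows that
$$
\Phi(S)X=AX+\kappa F\xi=B(U)X.
$$
Finally, $\Phi(S)-A$ has rank two, so $\Phi(S)\notin\mathcal S$. This rival gives probability zero to $\mathcal S$, and identification fails. ∎

### Proof of Corollary 2

If $B(U)$ belongs to (3) or (4), then $\theta-AX$ lies in a fixed subspace of dimension one or two, respectively. This places $(W,\theta)$ in a fixed affine hyperplane, except in the case of a regulus with $J=2$. In that case, $\zeta=F^{-1}(\theta-AX)=\xi\xi'GX/(\xi'Q\xi)$ satisfies $\zeta'Q\zeta=\zeta'GX$. This is a nontrivial quadratic equation in $(W,\theta)$ because $Q\ne0$. Each stated condition therefore implies (5). ∎

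### Proof of Theorem 3

Suppose $\mathrm P(\mathcal E)>0$ for some rival. Let $d=6p^2$ and $N=dp+1$. Draw $U$ from its distribution given $\mathcal E$. Then draw $N$ independent copies $(W_j,\tilde B_j)$ from the distribution of $(W,\tilde B)$ given $U$ and $\mathcal E$.

By Assumption 2, the $W_j$ are almost surely distinct. By Lemma A.1, $(U,\tilde B_1,\ldots,\tilde B_N)$ has a density with respect to $\lambda\otimes\nu^N$. Fubini's theorem therefore gives fixed matrices $A_1,\ldots,A_N$ and a set $I$ with $\lambda(I)>0$ such that, for every $u\in I$, there are distinct $w_1,\ldots,w_N$ with
$$
B(u)x(w_j)=A_jx(w_j),\qquad j=1,\ldots,N. \tag{A.4}
$$

Keep only the two rows that correspond to $\theta^{(1)}$ and $\theta^{(2)}$. If $\Pi$ is a polynomial of degree at most $d$ in three variables, then $\Pi(w,Ax(w))$ has degree at most $dp$ in $w$. Requiring it to vanish identically for $A=A_1,\ldots,A_N$ imposes at most $N^2$ linear conditions on $\Pi$. The number of coefficients of $\Pi$ is
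$$
\binom{d+3}{3}>\frac{d(d+1)^2}{6}=p^2(d+1)^2\ge N^2,
$$
so a nonzero solution exists.

For $u\in I$, (A.4) shows that $\Pi(w,B(u)x(w))$ has $N>dp$ distinct roots. It is therefore identically zero. Thus $\Pi(W,\theta^{(1)},\theta^{(2)})=0$ on $\{U\in I\}$, contrary to the hypothesis. ∎

### Proof of Theorem 4

Condition on $X=x$ and consider any two periods, labeled 1 and 2. Let
$$
\phi(s_1,s_2)=\mathrm E\big[\exp(s_1\theta^{(1)}+s_2\theta^{(2)})\mid X=x\big],\qquad \phi_1(s)=\phi(s,0),\qquad \phi_2(s)=\phi(0,s).
$$
These functions are entire and of exponential type, because $\theta$ is bounded given $x$. Use tildes for the second structure.

For purely imaginary arguments near zero, the error characteristic functions are nonzero. By independence they cancel, so $\phi/(\phi_1\phi_2)$ equals the corresponding ratio for $Y$. By analytic continuation,
$$
\phi(s_1,s_2)\,\tilde\phi_1(s_1)\,\tilde\phi_2(s_2)=\tilde\phi(s_1,s_2)\,\phi_1(s_1)\,\phi_2(s_2)\quad\text{on }\mathbb C^2. \tag{A.5}
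$$

Strict monotonicity makes $\theta^{(1)}$ a function of $\theta^{(2)}$. For each $s_1$, the function $\phi(s_1,\cdot)$ is thus the Laplace transform of a nonzero complex measure, and is not identically zero. The same holds for $\tilde\phi(s_1,\cdot)$. Choose $s_2$ at which these two functions, $\phi_2$, and $\tilde\phi_2$ are all nonzero. Then (A.5) shows that $\phi_1$ and $\tilde\phi_1$ vanish to the same order at $s_1$.

By Hadamard's factorization theorem, $\phi_1(s)=e^{as}\tilde\phi_1(s)$ for a constant $a$. Both derivatives at zero equal $\mathrm E(Y_1\mid X=x)$, so $a=0$. Likewise $\phi_2=\tilde\phi_2$, and (A.5) gives $\phi=\tilde\phi$.

Given $x$, every coordinate of $\theta$ is a function of the first, so the bivariate distributions determine the joint distribution. This proves the first statement. Theorem 1 or Theorem 3 then determines the distribution of $(W,B(U))$. For any $x^*$ in the support of $X$, the variable $U$ is the population rank of the first coordinate of $B(U)x^*$. This determines the distribution of $(W,U,B(U))$, and continuity determines $B(\cdot)$ everywhere. ∎

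### Proof of Theorem 6

Below, $c$ and $C$ are positive constants that depend only on $B(\cdot)$, $\mathcal X$, and $z^*$. By Assumption 5 and compactness, $B$ is Lipschitz and
$$
z^{*\prime}(B(u)-B(v))x\ge c(u-v)\qquad\text{for }u\ge v,\ x\in\mathcal X. \tag{A.6}
$$
If $Dx=0$ on $\mathcal X$, then Assumptions 5 and 6 give $D=0$. So $\mathcal X$ spans $\mathbb R^K$. Call a finite set $\mathcal N\subset\mathcal X$ *$h$-dense* if every point of $\mathcal X$ is within $h$ of it. For small enough $h$, every such set satisfies
$$
\|D\|\le C\max_{x\in\mathcal N}\|Dx\|\qquad\text{for all }D. \tag{A.7}
$$
Let $\rho(A)=\min_u\|A-B(u)\|$.

**Lemma A.2.** *There are $r,h_0,C>0$ such that, if $\mathcal N$ is $h_0$-dense and $\rho(A)\le r$, then*
$$
\rho(A)\le C\max_{x\in\mathcal N}\min_u\|(A-B(u))x\|.
$$

*Proof.* Otherwise there are matrices $A_m$ and $1/m$-dense sets $\mathcal N_m$ such that $0<\rho_m:=\rho(A_m)\to0$ and the displayed maximum is $o(\rho_m)$. Write $A_m=B(u_m)+\rho_mD_m$ with $\|D_m\|=1$. Along a subsequence, $u_m\to u$ and $D_m\to D$.

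Fix $x\in\mathcal X$ and choose $x_m\in\mathcal N_m$ with $x_m\to x$. There are $v_m$ such that
$$
(B(v_m)-B(u_m))x_m=\rho_mD_mx_m+o(\rho_m).
$$
By (A.6), $(v_m-u_m)/\rho_m$ is bounded, so it tends to some $\kappa$ along a further subsequence. Continuous differentiability gives $B(v_m)-B(u_m)=\rho_m\kappa\dot B(u)+o(\rho_m)$, and hence $Dx=\kappa\dot B(u)x$.

Since $x$ was arbitrary, Assumption 6 makes $D$ a multiple of $\dot B(u)$. The multiple is $\kappa$, because $\dot B(u)x\ne0$. Then $\|A_m-B(v_m)\|=o(\rho_m)$ along the last subsequence, which contradicts the definition of $\rho_m$. ∎

**Fit.** The true $B(\cdot)$ is admissible, and $L_n(B)\le e_n+C\gamma_n$. So $L_n(\hat\Gamma)\le C\delta_n$, which has two consequences.

(i) Every $i$ satisfies $\|(\hat\Gamma(\hat v_i)-B(U_i))X_i\|\le C\delta_n$.

(ii) For every $v$, each cell contains an $i$ with $\|(\hat\Gamma(v)-B(U_i))X_i\|\le C\delta_n$.

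**Lowest rank.** Let $\Delta=\hat\Gamma(0)-B(0)$. In any cell, choose $j$ with $U_j\le\gamma_n$, and choose $i$ as in (ii) with $v=0$. Admissibility and (i) give
$$
z^{*\prime}\Delta X_j\le z^{*\prime}(\hat\Gamma(\hat v_j)-B(0))X_j\le C\delta_n.
$$
By (A.6), (ii), and $\|X_i-X_j\|\le h_n$,
$$
cU_i\le z^{*\prime}(B(U_i)-B(0))X_i\le z^{*\prime}\Delta X_i+C\delta_n\le C\delta_n+h_n\|\Delta\|.
$$
Using (ii) again, $\|\Delta X_i\|\le C\delta_n+CU_i\le C\delta_n+Ch_n\|\Delta\|$. These $X_i$, one from each cell, form an $h_n$-dense set. For small enough $h_0$, (A.7) gives $\|\Delta\|\le C\delta_n$.

**Other ranks.** The function $v\mapsto\rho(\hat\Gamma(v))$ is continuous and is at most $C\delta_n$ at zero. By (ii) and Lemma A.2, it takes no value in $(C\delta_n,r]$. Choose $\delta_0$ with $C\delta_0<r$. The intermediate value theorem then gives $\rho(\hat\Gamma(v))\le C\delta_n$ for all $v$.

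In particular, $\|\hat B_i-B(u_i)\|\le C\delta_n$ for some $u_i$. By (i) and (A.6), $|u_i-U_i|\le C\delta_n$. This proves the first bound in (7).

**Sorting.** Let $q(u)=z^{*\prime}B(u)x^*$. Each $z^{*\prime}\hat B_ix^*$ is within $C\delta_n$ of $q(U_i)$, so the corresponding order statistics are also within $C\delta_n$. Hence $|q(U_{\hat\sigma(l)})-q(U_{n:l})|\le C\delta_n$ for all $l$. By (A.6), $|U_{\hat\sigma(l)}-U_{n:l}|\le C\delta_n$, and the second bound follows.

**Gaps.** Divide $[0,1]$ into $m=\lfloor c_0n\pi_n/(3\log n)\rfloor$ equal intervals. By Assumption 4, each product of a cell and an interval has probability at least $3(\log n)/n$. It is therefore empty with probability at most $n^{-3}$. There are at most $m/\pi_n\le n$ such products, so $\mathrm P(\gamma_n>1/m)\le n^{-2}$ for large $n$. Consistency follows from (7) and $\sup_\tau|U_{n:\lceil n\tau\rceil}-\tau|=o_p(1)$. ∎

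### Proof of Corollary 7

Take a fixed partition that is fine enough for both structures and whose cells have positive probability. The nearest-point cells of a maximal $h/2$-separated subset of $\mathcal X$ provide one, for small $h$. Apply the estimator to an iid sample of $(X,\theta)$, so that $e_n=0$. By Theorem 6, it converges to the coefficient function of each structure, so the two functions agree. The last statement follows from Theorem 4. ∎

### Proof of Theorem 8

The conditions give $\sqrt n\,\delta_n=o_p(1)$. By (7), it suffices to study $B(U_{n:\lceil n\tau\rceil})$ and $B(U_i)$.

The uniform quantile process $\sqrt n(U_{n:\lceil n\tau\rceil}-\tau)$ converges weakly to $\mathbb G$ in $\ell^\infty(0,1)$ (Shorack and Wellner, 1986, Chapter 3). Since $\dot B$ is uniformly continuous,
$$
\sqrt n\big(B(U_{n:\lceil n\tau\rceil})-B(\tau)\big)=\dot B(\tau)\sqrt n\big(U_{n:\lceil n\tau\rceil}-\tau\big)+o_p(1)
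$$
uniformly in $\tau$. This proves the first limit. The remaining statements follow from the central limit theorem and the law of large numbers for the bounded iid matrices $B(U_i)$. ∎

## Appendix B Additional Proofs

### Proof of Proposition 5

Write $H=\dot B(u)$, which is nonzero by Assumption 5. If $H=fl'$ has rank one, then $l'x\ne0$ on $\mathcal X$. Every $D=fb'$ then satisfies $Dx\in\operatorname{span}\{Hx\}$, so Assumption 6 fails.

Now let $\operatorname{rank}H\ge2$, and suppose $Dx=\kappa(x)Hx$ on $\mathcal X$.

For scalar $W$, three distinct support points satisfy $x_3=ax_1+bx_2$ with $ab\ne0$, and $Hx_1,Hx_2$ are linearly independent. Applying $D$ to this relation gives $\kappa(x_1)=\kappa(x_3)=\kappa(x_2)$. Since $x_1,x_2$ form a basis, $D$ is a multiple of $H$.

If the support has nonempty interior, then the $2\times2$ minors of $(Dx,Hx)$ vanish on an open cone, and hence on all of $\mathbb R^K$. So $Dx=\kappa(x)Hx$ whenever $Hx\ne0$. If $Hx$ and $Hy$ are independent, applying $D$ to $x+y$ gives $\kappa(x)=\kappa(y)$. If they are nonzero and parallel, compare each with a third vector whose image is independent of both. Thus $\kappa$ is constant on a dense set, and $D=\kappa H$. ∎

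### Proof of Proposition 9

Let $v(x)=\operatorname{Var}(g(U)\mid X=x)$. For $s\ne t$, the population covariance is $\sigma_{st}(x)=v(x)(Hx)_s(Hx)_t$. Therefore $(\sigma_{12}\sigma_{13},\sigma_{12}\sigma_{23},\sigma_{13}\sigma_{23})'$ is a positive multiple of $Hx$, and the population projection $M(x)$ has kernel $\operatorname{span}\{Hx\}$.

With $D=A-A^\circ$, the population version of the criterion in (8) is
$$
\mathrm E\|M(X)V\|^2+\mathrm E\|M(X)DX\|^2+\|D\,\mathrm EX\|^2.
$$
If the second term is zero, then $D=\kappa H$ by the three-point argument in the proof of Proposition 5. If the third term is also zero, then $\kappa=0$, because $H\,\mathrm EX$ has positive entries. The criterion is therefore a strictly convex quadratic that is minimized at $A$.

It follows that $\hat A$ is a function of the sample means of $1\{X=x\}$, $1\{X=x\}Y$, and $1\{X=x\}YY'$ over the finitely many $x$. This function is smooth near the population means and equals $A$ at them. The central limit theorem and the delta method complete the proof. ∎
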